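# Pruned TreeSHAP: Compiling SHAP Values into One Shallow Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast TreeSHAP divides the explanation of a tree ensemble into a precomputation step and a scoring step. Scoring still visits every leaf, whereas a prediction follows one path per tree. We ask whether precomputation can reduce scoring to one descent of a shallow tree. We show that the SHAP vector of any normalized ensemble of depth $D$ is computed, with mean squared Euclidean error $\varepsilon$, by a single tree of depth
$$O\Big(\frac D\varepsilon\,\min\{D,\;H+\log^5(1/\varepsilon)\}\Big),$$
where $H$ is the common information of the features. The numbers of trees, leaves and features do not appear. For independent features $H=0$, so an explanation of fixed accuracy costs as much as a constant number of single-tree predictions. For $D\ge C\log^2(1/\varepsilon)$, we prove lower bounds that match up to a constant when $H\ge\log^5(1/\varepsilon)$, and up to this logarithmic factor otherwise. We also prove that, without precomputation, a traversal of the model needs $\Theta(D^2/\varepsilon)$ steps even for independent features.

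## 1 Introduction

Tree ensembles are routinely deployed together with SHAP values [11], which distribute each prediction among the input features. The two outputs have very different costs. A tree with $L$ leaves and depth $D$ makes a prediction after at most $D$ comparisons, while TreeSHAP [10] spends $O(LD^2)$ operations to explain it.

When a fixed model is explained many times, work can be moved offline. Fast TreeSHAP v2 [22] does this with a Prep step, which fills an $L\times2^D$ table for each tree, and a Score step, which consults every row in total time $O(LD)$. The same time is also achievable with no table [8, 23]. This leaves open how much precomputation is really worth.

The most one could hope for is that Score looks like prediction: follow one path in a precomputed tree and return the vector stored at the leaf. We call such a tree an *explainer tree*. An exact explainer tree may need depth $L-1$, because SHAP values can depend on every split, including those that the sample never reaches. Our question is how deep an *accurate* explainer tree must be.

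In this paper we answer this question with two algorithms based on randomly pruned copies of the model's trees. Pruned TreeSHAP v1 is a simple sampling estimator that reaches error $\varepsilon$ with $O(D/\varepsilon)$ copies. Our main result concerns Pruned TreeSHAP v2, which stacks the copies into one tree and stores an average explanation at each leaf. For independent features, this averaging removes the factor $D$ from the number of copies. For dependent features, it replaces that factor by their common information. Lower bounds show that both the precomputation and the dependence on common information are necessary.

## 2 Related Work

For $T$ trees, the exact algorithms of [8, 9, 14, 22, 23] take $O(TLD)$ time per sample. The authors of [20] use a fixed quadrature rule, which takes $O(TL)$ time and reaches machine precision in their experiments. All of these methods visit every leaf. The closest precedent for our Score step is [5], whose authors precompute one explanation per leaf for oblivious trees. There the leaf determines the outcome of every split, which is false for general trees.

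Model-agnostic estimators sample coalitions [11, 13, 17], and their guarantees for the whole vector use a number of evaluations that grows with the number of features. Amortized methods [4, 6] train a second model to output explanations. Our result can be read as an approximation theorem for amortized explainers that are trees.

Several of our tools are borrowed. Pruned TreeSHAP v1 combines Owen's integral formula [18] with the orthogonality argument of O'Donnell and Servedio [16], and we regard it as a baseline. The analysis of v2 measures progress by total influence, as in [1, 2], and uses Bourgain's variational inequality [3, 7]. Its extension to dependent features follows the pinning argument of [12, 19]. To our knowledge, the resulting depth bound and the lower bounds are new.

## 3 Background

### 3.1 SHAP Values for Trees

Let $N$ be the set of features. The model is $f=\sum_{\ell=1}^Tp_\ell f_\ell$, where $p$ is a probability vector. Each tree $f_\ell$ has splits of the form $x_j\le\theta$, depth at most $D$, at most $L$ leaves, and leaf values in $[-1,1]$. A random forest with outputs in $[-1,1]$ has this form. A boosted sum has it after division by the sum of its trees' largest absolute leaf values.

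For $S\subset N$, the value $f_S(x)$ is obtained by following $x$ at splits on features in $S$, and averaging the two children according to their covers at all other splits [10, 22]. The SHAP vector $\phi(x)$ has entries
$$\phi_i(x)=\sum_{S\subset N\setminus\{i\}}\frac{|S|!\,(|N|-|S|-1)!}{|N|!}\big(f_{S\cup\{i\}}(x)-f_S(x)\big).$$

The samples to be explained are drawn from a distribution $P$, which need not be related to the covers. The *error* of an explainer $\hat\phi$ is $\mathbb E\|\hat\phi(X)-\phi(X)\|^2$. Here $\|\cdot\|$ is the Euclidean norm, and the expectation is over $X\sim P$ and the explainer's randomness. The error is thus summed over features, not averaged. Throughout, $0<\varepsilon\le1/2$, and $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Randomly Pruned Trees

For $t\in(0,1)$, a *draw at rate $t$* consists of three independent choices:

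- a mask $b\in\{0,1\}^N$ with independent entries of mean $t$;
- a tree index $\ell\sim p$;
- a default child for each internal node, chosen independently with probability proportional to its cover.

The *pruned tree* $g$ is obtained from $f_\ell$ by replacing each split on a feature with $b_i=0$ by a jump to the default child. Then $\mathbb E[g(x)\mid b]=f_{\{i:b_i=1\}}(x)$. If the defaults are instead the directions taken by a random background sample, we obtain interventional SHAP. Our error bounds hold for that variant with the same proofs.

Put $\xi=b-t\mathbf 1$. The expected marginal contribution of feature $i$ at rate $t$ is $\mathbb E_t[g(x)\xi_i]/(t(1-t))$. Since $\int_0^1t^{|S|}(1-t)^{|N|-|S|-1}dt$ is the Shapley weight, we get Owen's formula in the form
$$\phi(x)=\int_0^1\frac{\mathbb E_t[g(x)\xi]}{t(1-t)}\,dt.\tag{1}$$
The entries of $\xi$ are orthogonal with variance $t(1-t)$, so Bessel's inequality gives
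$$\|\mathbb E_t[g(x)\xi]\|^2\le t(1-t)\,\mathbb E_t[g(x)^2].\tag{2}$$
In particular $\|\phi(x)\|\le\pi$.

## 4 Pruned TreeSHAP

### 4.1 Pruned TreeSHAP v1 Algorithm

An *arcsine draw* first picks $t$ with density $1/(\pi\sqrt{t(1-t)})$. With $\zeta=\pi\xi/\sqrt{t(1-t)}$, Equation (1) becomes
$$\phi(x)=\mathbb E[g(x)\zeta],\qquad\text{and}\qquad\mathbb E(\zeta\cdot a)^2=\pi^2\|a\|^2\ \text{ for every vector }a.\tag{3}$$
Let $F(x)$ be the set of features on the path that $x$ follows, including those at bypassed nodes.

**Theorem 1.** *For every $x$, the vector with entries $g(x)\zeta_i\mathbf 1\{i\in F(x)\}$ has mean $\phi(x)$ and mean squared norm at most $\pi^2D$. Moreover, $\|\phi(x)\|_1\le\pi\sqrt D$.*

The proof is in Appendix A.1. Pruned TreeSHAP v1 averages this vector over $m$ independent arcsine draws.

#### 4.1.1 Complexity Analysis

Mask entries and default children are generated only when the path meets them, so a draw costs $O(D)$. Error $\varepsilon$ is reached with $m=\lceil\pi^2D/\varepsilon\rceil$, in time $O(D^2/\varepsilon)$. The output is a list of nonzero entries.

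### 4.2 Pruned TreeSHAP v2 Algorithm

The factor $D$ in the variance of v1 arises because one leaf value is credited to every feature on its path. However, the $m$ paths reveal more than their leaf values: together they confine $x$ to a box. Pruned TreeSHAP v2 precomputes the best answer for each box.

Fix $m\ge3$ and let $\Lambda=2\ln(m-1)$. A *logit draw* picks $t\in[1/m,1-1/m]$ with density $1/(\Lambda t(1-t))$.

- **Prep.** Make $m$ logit draws followed by $m$ arcsine draws, all independent, giving pruned trees $g_1,\dots,g_{2m}$. Start from $g_1$, attach a copy of $g_2$ to each leaf, then a copy of $g_3$ to each new leaf, and so on. Label each final leaf, which is a box $B$, with $\mathbb E[\phi(X)\mid X\in B]$.
- **Score.** Send $x$ down this tree and return the label of its leaf.

The shape of the tree does not depend on $P$. Its accuracy is governed by the common information [21]
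$$H=\inf\{I(Z;X):\text{the features of }X\text{ are conditionally independent given }Z\},$$
measured in nats. We have $H=0$ for independent features, and $H\le\ln K$ for a mixture of $K$ product distributions.

**Theorem 2.** *For every ensemble, every distribution $P$ and every $m\ge3$, the explainer tree has depth at most $2mD$ and error at most*
$$\frac1m\min\big\{\pi^2D,\;2\pi^2H+C\log^5m\big\}.$$

The proof is in Appendix A.2. Its main step concerns independent features. Suppose that a component of $\phi$ is still undetermined inside the current boxes. By (1), its projection on the random direction $\xi$ correlates with the next pruned tree, so that tree must remove some of the projection's total influence. We show that the tree removes nearly as much influence from the whole vector, even though the tree itself depends on $\xi$. This lets us halve the interaction order of the undetermined part repeatedly, until only a constant remains on each box.

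If the features are independent and the covers are the true probabilities, the same proof gives error $C\sigma^2\log^5m/m$, where $\sigma^2=\sum_\ell p_\ell\operatorname{Var}f_\ell(X)$. No bound on the leaf values is then needed.

#### 4.2.1 Complexity Analysis

Error $\varepsilon$ is reached with
$$m=O\big(\varepsilon^{-1}\min\{D,\;H+\log^5(1/\varepsilon)\}\big),$$
and some fixed outcome of the draws does at least as well as the average. The tree has at most $L^{2m}$ leaves.

The labels can be learned from samples, without knowing $P$ or $Z$. Explain $M=mL^{2m}$ independent reference samples exactly and average within each leaf, using zero for empty leaves. A leaf of probability $q$ receives a binomial number $n$ of samples, and $\mathbb E[1/\max(n,1)]\le2/(Mq)$. Since $\|\phi\|\le\pi$, the added error is at most $2\pi^2L^{2m}/M=2\pi^2/m$.

The labels can also be made sparse. By Theorem 1, each has $\ell_1$ norm at most $\pi\sqrt D$. Keeping its $mD$ largest entries in absolute value therefore changes it by at most $\pi^2/m$ in squared norm.

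With both changes, the error grows by $O(1/m)$. Score takes $O(mD)$ time, including writing its output. Storage is $O(mDL^{2m})$, and Prep takes $L^{2m}$ times a polynomial in $m$ and the input size. For fixed $\varepsilon$ and $H$, Prep is polynomial and Score takes $O(D)$ time.

### 4.3 Pruned TreeSHAP Summary

**Table 1.** Cost of explaining one sample.

| Algorithm | Output | Score time | Precomputed storage |
|---|---|---|---|
| TreeSHAP [10] | exact | $O(TLD^2)$ | none |
| Fast TreeSHAP v2 [22] | exact | $O(TLD)$ | $O(TL2^D)$ |
| Algorithms of [8, 9, 23] | exact | $O(TLD)$ | no pattern table |
| Fixed quadrature [20] | approximate | $O(TL)$ | none |
| Pruned TreeSHAP v1 | error $\varepsilon$ | $O(D^2/\varepsilon)$ | none |
| Pruned TreeSHAP v2 | error $\varepsilon$ | $O\big(\frac D\varepsilon\min\{D,H+\log^5\frac1\varepsilon\}\big)$ | $O(mDL^{2m})$ |

The two algorithms correspond to the one-time and multi-time scenarios of [22]. Version 1 needs no preparation, and its guarantee holds at each $x$. Version 2 can be faster by a factor of order $D$, and its guarantee is an average over samples.

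## 5 Evaluation Against Lower Bounds

Our results concern asymptotic limits, so we evaluate the algorithms against lower bounds and report no experiments. In parts (a) and (b) below, the explainer knows the model and $P$, has unlimited time and memory, and is charged only for the features of $x$ that it reads. In part (c) it knows $x$ but has no precomputed information. It explores the model by visiting a root or a child of a visited node, and sees that node's split, cover or leaf value.

**Theorem 3.** *Let $\varepsilon\le c$ and $D\ge C\log^2(1/\varepsilon)$. The following hold with binary features and with covers equal to the true probabilities.*

*(a) There is a tree of depth at most $D$ on independent uniform features for which every explainer with error at most $\varepsilon$ reads at least $cD/\varepsilon$ features on average. Every explainer tree with this error has at least $2^{cD/\varepsilon}$ leaves.*

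*(b) If $C\log(1/\varepsilon)\le H_0\le D$, there are a tree of depth at most $D$ and a distribution with $H\le H_0$ for which every explainer with error at most $\varepsilon$ reads at least $cDH_0/\varepsilon$ features on average.*

*(c) An explainer without precomputation that has error at most $\varepsilon$ on all depth-$D$ ensembles over independent uniform features visits at least $cD^2/\varepsilon$ nodes on average for some such ensemble.*

The proof is in Appendix A.3. It yields three comparisons.

- **Version 2 against all explainers.** Its depth is optimal up to a constant when $H\ge\log^5(1/\varepsilon)$, and up to a factor $O(\log^5(1/\varepsilon))$ in general.
- **Independent against dependent features.** At a fixed small error, the optimal depth is $\Theta(D)$ for independent features and $\Theta(D^2)$ for unrestricted distributions.
- **Version 1 against version 2.** Version 1 is optimal among traversals without precomputation. At a fixed small error and with independent features, Prep is therefore worth a factor $\Theta(D)$.

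## 6 Conclusion

With independent features, the SHAP values of a tree ensemble are close to a single tree whose depth is a constant multiple of the original depth. Dependence increases the multiple in proportion to the common information, up to a ceiling of order $D$.

The price is storage. For independent features our tree has $L^{O(\log^5(1/\varepsilon)/\varepsilon)}$ leaves, which is impractical at small $\varepsilon$. Theorem 3(a) shows that a single tree can need $L^{\Omega(1/\varepsilon)}$ leaves. We do not know whether a sum of smaller trees can reach the same Score time, or whether the logarithmic factor can be removed.

## A Appendix

### A.1 Proof of Theorem 1

Fix $x$, $t$, the tree and the default children, and write $F=F(x)$. The path consults $b_i$ only when it meets feature $i$. Hence neither $\mathbf 1\{i\in F\}$ nor $g(x)\mathbf 1\{i\notin F\}$ depends on $b_i$. It follows that $\mathbb E[g(x)\zeta_i\mathbf 1\{i\notin F\}]=0$, and (3) gives unbiasedness. It also follows that
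$$\mathbb E\sum_i\zeta_i^2\mathbf 1\{i\in F\}=\pi^2\,\mathbb E|F|\le\pi^2D.$$

For $i\ne j$, consider the event that both features are met and $i$ is met first. This event does not depend on $b_j$, so $\zeta_i\zeta_j$ has integral zero over it. The same holds with $i$ and $j$ exchanged. Thus the variables $\zeta_i\mathbf 1\{i\in F\}$ are orthogonal. With $s_i=\operatorname{sign}\phi_i(x)$, Cauchy–Schwarz gives
$$\|\phi(x)\|_1=\mathbb E\Big[g(x)\sum_is_i\zeta_i\mathbf 1\{i\in F\}\Big]\le\pi\sqrt D.\qquad\square$$

### A.2 Proof of Theorem 2

The depth bound is immediate. The v1 estimate from the $m$ arcsine draws is constant on each leaf of the explainer tree. Conditional means minimize squared error, so Theorem 1 gives the bound $\pi^2D/m$. The rest of this section proves the second bound.

By Hoeffding's inequality, every unit vector $a$ satisfies $\Pr((\xi\cdot a)^2>z)\le2e^{-2z}$. Integrating this tail gives
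$$\mathbb E\big((\xi\cdot a)^2-z\big)_+\le e^{-2z}\quad(z\ge0),\qquad\mathbb E(\xi\cdot a)^4\le1.\tag{4}$$

#### A.2.1 Intervals that depend on the mask

We use the following published result [3, Section 3]; see also [7]. For $u\in L^2(\mathbb R)$, let $a^+_\lambda(x)$ and $a^-_\lambda(x)$ be the averages of $u$ over $[x,x+\lambda]$ and $[x-\lambda,x]$. Define
$$V^\pm(x)=\sup_{0<\lambda_0<\dots<\lambda_k}\Big(\sum_i\|a^\pm_{\lambda_{i+1}}(x)-a^\pm_{\lambda_i}(x)\|^3\Big)^{1/3}.$$
Then
$$\int(V^\pm)^2\,dx\le C\int\|u\|^2\,dx.\tag{5}$$
The published inequality is for scalar $u$. It holds for vector-valued $u$ with the same constant, because the triangle inequality in $\ell^{3/2}$ bounds $(V^\pm)^2$ by the sum of the corresponding quantities for the coordinates of $u$.

**Lemma 1.** *Let $\mu$ be a probability measure on $\mathbb R$, and let $u:\mathbb R\to\mathbb R^N$ be a fixed step function. Partition the line into finitely many intervals in a way that may depend on the draw, and let $\bar u$ equal the $\mu$-average of $u$ on each interval. For every integer $n\ge1$,*
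$$\mathbb E\int(\xi\cdot\bar u)^2d\mu\le Cn\,\mathbb E\int\|\bar u\|^2d\mu+C2^{-n}\int\|u\|^2d\mu.$$

*Proof.* The quantile map of $\mu$ pulls intervals back to intervals. We may therefore take $\mu$ uniform on $(0,1)$ and extend $u$ by zero.

Fix a continuity point $x$ of $u$ at which $R=\|u(x)\|+V^+(x)+V^-(x)$ is finite. Put
$$\mathcal K=\{\theta a^+_\lambda(x)+(1-\theta)a^-_{\lambda'}(x):\ \lambda,\lambda'>0,\ 0\le\theta\le1\}.$$
This set contains the average of $u$ over every interval containing $x$. Its elements have norm at most $R$, since $a^\pm_\lambda(x)=u(x)$ for small $\lambda$. We may assume $R>0$.

Let $l\ge1$. By the definition of $V^\pm$, a $2^{-l}R$-separated subset of either curve $\lambda\mapsto a^\pm_\lambda(x)$ has at most $1+8^l$ points. Choose maximal such subsets and restrict $\theta$ to multiples of $2^{-l}$. This gives a set $\mathcal K_l\subset\mathcal K$ of at most $2^{10l}$ points, and every point of $\mathcal K$ is within $2^{1-l}R$ of it.

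Let $Y_l$ be the maximum of $(\xi\cdot a)^2/\|a\|^2$ over the nonzero vectors in $\mathcal K_l\cup(\mathcal K_{l+1}-\mathcal K_l)$, or zero if there are none. There are at most $2^{31l}$ such vectors, and they do not depend on the draw. By (4),
$$\mathbb E(Y_l-16l)_+\le2^{31l}e^{-32l}\le2^{-l},\qquad\mathbb EY_l\le17l.$$

Write $a\in\mathcal K$ as its approximation in $\mathcal K_n$ plus the successive differences of its finer approximations. This gives
$$|\xi\cdot a|\le\sqrt{Y_n}\,\|a\|+5R\sum_{l\ge n}2^{-l}\sqrt{Y_l}.$$
Squaring and applying Cauchy–Schwarz to the sum,
$$(\xi\cdot a)^2\le32n\|a\|^2+2R^2(Y_n-16n)_++100R^22^{-n}\sum_{l\ge n}2^{-l}Y_l.$$
This holds for all $a\in\mathcal K$ simultaneously, so we may take $a=\bar u(x)$. The last two terms have expectation at most $C2^{-n}R^2$. Integrate over $x$ and apply (5). $\square$

#### A.2.2 The effect of one pruned tree

In this subsection and the next, the features are independent. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_P$ for the inner product and norm of scalar or vector functions in $L^2(P)$. All functions are constant on the cells of the finite grid formed by the model's thresholds. Boxes of probability zero are ignored.

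Let $\mathcal P$ be a partition into boxes. A function has *order at most $k$ on $\mathcal P$* if, on each box, it is a sum of functions of at most $k$ features. Let $\Pi^k_{\mathcal P}$ be the projection onto the orthogonal complement of these functions. Refining $\mathcal P$ enlarges the space of functions of order at most $k$, so it can only decrease $\|\Pi^k_{\mathcal P}h\|_P$. Note that $\Pi^0_{\mathcal P}h=h-\mathbb E[h\mid\mathcal P]$.

The features remain independent inside each box. Hence $h$ has an orthogonal Hoeffding decomposition $h=\sum_{U\subset N}h_U$ on each box [15, Section 8.3], and $\Pi^k_{\mathcal P}$ keeps the terms with $|U|>k$.

Let $A_j^{\mathcal P}$ denote conditional expectation given the box and all features except $j$. The total influence of $h$ inside the boxes is
$$\mathcal E_{\mathcal P}(h)=\sum_{j\in N}\|h-A_j^{\mathcal P}h\|_P^2=\sum_{k\ge0}\|\Pi^k_{\mathcal P}h\|_P^2.\tag{6}$$
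The two sums agree because each counts the squared norm of $h_U$ exactly $|U|$ times.

If $\mathcal P'$ refines $\mathcal P$, Pythagoras' theorem applied to the first sum gives
$$\mathcal E_{\mathcal P}(h)-\mathcal E_{\mathcal P'}(h)=\sum_j\big\|A_j^{\mathcal P'}(h-A_j^{\mathcal P}h)\big\|_P^2.\tag{7}$$
If moreover $\Pi^k_{\mathcal P}h=h$, then
$$\mathcal E_{\mathcal P}(h)-\mathcal E_{\mathcal P'}(h)\ge(k+1)\,\|\mathbb E[h\mid\mathcal P']\|_P^2.\tag{8}$$
Indeed, no term of the second sum in (6) increases under refinement. Each of its first $k+1$ terms falls from $\|h\|_P^2$ to at most $\|h\|_P^2-\|\mathbb E[h\mid\mathcal P']\|_P^2$.

Let $\psi$ be the integral (1) restricted to $[1/m,1-1/m]$. Thus $\psi(x)=\Lambda\,\mathbb E[g(x)\xi]$ for a logit draw. By (2),
$$\|\phi-\psi\|_P\le2\int_0^{1/m}\frac{dt}{\sqrt{t(1-t)}}\le\frac{2\pi}{\sqrt m}.\tag{9}$$

**Lemma 2.** *Fix $\mathcal P$ and a vector function $r$ with $\Pi^k_{\mathcal P}r=r$. Let $\mathcal P'$ be the refinement of $\mathcal P$ by the leaves of a logit draw. Then*
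$$(k+1)\langle r,\psi\rangle^2\le C\log^3m\,\Big(\mathcal E_{\mathcal P}(r)-\mathbb E\,\mathcal E_{\mathcal P'}(r)+\frac{\mathcal E_{\mathcal P}(r)}m\Big).$$

*Proof.* For each draw, the scalar function $h=\xi\cdot r$ satisfies $\Pi^k_{\mathcal P}h=h$. Since $g$ is constant on the boxes of $\mathcal P'$,
$$\langle r,\psi\rangle=\Lambda\,\mathbb E\langle g,h\rangle=\Lambda\,\mathbb E\big\langle g,\mathbb E[h\mid\mathcal P']\big\rangle.$$
Put $u_j=r-A_j^{\mathcal P}r$, which does not depend on the draw. Cauchy–Schwarz, the bound $\mathbb E\|g\|_P^2\le1$, and Equations (8) and (7) give
$$(k+1)\langle r,\psi\rangle^2\le\Lambda^2\sum_j\mathbb E\big\|\xi\cdot A_j^{\mathcal P'}u_j\big\|_P^2.$$

Fix a box of $\mathcal P$ and all coordinates except $j$. The partition $\mathcal P'$ cuts the remaining segment into intervals. By independence, $A_j^{\mathcal P'}$ averages over these intervals with respect to the law of $X_j$. Apply Lemma 1 on this segment with $n=\lceil\log_2m\rceil$, and integrate over the boxes and the other coordinates. The right side is then at most
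$$C\Lambda^2\Big(n\sum_j\mathbb E\|A_j^{\mathcal P'}u_j\|_P^2+\frac1m\sum_j\|u_j\|_P^2\Big).$$
Equations (7) and (6), applied to $r$, finish the proof. $\square$

#### A.2.3 Halving the order

Let $\mathcal P_s$ be the partition generated by $g_1,\dots,g_s$, and put
$$e(k,s)=\mathbb E\|\Pi^k_{\mathcal P_s}\psi\|_P^2.$$
This quantity is nonincreasing in $s$.

**Lemma 3.** *If $k,q\ge1$, $s\ge0$ and $s+q\le m$, then*
$$e(\lfloor k/2\rfloor,s+q)\le e(k,s)+\frac{C\log^3m}q.$$

*Proof.* Put $k'=\lfloor k/2\rfloor$ and $\eta=e(k',s+q)-e(k,s)$. We may assume $\eta>0$. Let $\tilde\psi=\psi-\Pi^k_{\mathcal P_s}\psi$. For $0\le i\le q$, define
$$r_i=\Pi^{k'}_{\mathcal P_{s+i}}\tilde\psi,\qquad\beta_i=\eta+\frac1k\,\mathbb E\,\mathcal E_{\mathcal P_{s+i}}(r_i).$$

We first bound $\mathbb E\langle r_i,\psi\rangle$ from below. Projections are contractions, so
$$\|\Pi^{k'}_{\mathcal P_{s+i}}\psi-r_i\|_P^2\le\|\psi-\tilde\psi\|_P^2.$$
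Expand the square, take expectations, and use $e(k',s+i)\ge e(k',s+q)$. This yields
$$2\,\mathbb E\langle r_i,\psi\rangle\ge\eta+\mathbb E\|r_i\|_P^2\ge\beta_i.\tag{10}$$
The last step holds because $r_i$ has order at most $k$ on $\mathcal P_{s+i}$, so its total influence is at most $k\|r_i\|_P^2$.

Next, $\tilde\psi-r_i$ has order at most $k'$ on $\mathcal P_{s+i}$, and hence on every refinement. Therefore $r_{i+1}=\Pi^{k'}_{\mathcal P_{s+i+1}}r_i$, and
$$\mathcal E_{\mathcal P_{s+i+1}}(r_{i+1})\le\mathcal E_{\mathcal P_{s+i+1}}(r_i)\le\mathcal E_{\mathcal P_{s+i}}(r_i).$$
In particular $\beta_i\ge\beta_{i+1}\ge\eta$.

Apply Lemma 2 to $r_i$ conditionally on the first $s+i$ draws, noting that $k'+1\ge k/2$. Jensen's inequality and (10) give
$$\beta_i^2\le\Gamma\,(\beta_i-\beta_{i+1}+\beta_i/m),\qquad\Gamma=C\log^3m.$$
Dividing by $\beta_i^2$, we obtain
$$1\le\Gamma\Big(\frac1{\beta_{i+1}}-\frac1{\beta_i}\Big)+\frac{\Gamma}{m\eta}.$$
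Summing over $0\le i<q$ and using $q\le m$ gives $q\le2\Gamma/\eta$. $\square$

It remains to start the halving. Choose $J$ with $m^2\le k_0=2^{J-1}<2m^2$, and consider Hoeffding components on the whole space. The component $g_U$ vanishes unless $b_i=1$ for all $i\in U$. For $|U|>k_0$, this event has probability at most $(1-1/m)^{m^2}\le e^{-m}$. Two applications of Cauchy–Schwarz and (4) then give, for every unit vector $a$,
$$(a\cdot\psi_U(x))^2=\Lambda^2\big(\mathbb E[g_U(x)\,\xi\cdot a]\big)^2\le\Lambda^2e^{-m/2}\,\mathbb E[g_U(x)^2].$$
Maximize over $a$, integrate over $x$ and sum over $U$. We get $e(k_0,0)\le\Lambda^2e^{-m/2}\le C/m$.

The finitely many $m$ with $m<J$ are covered by $\|\phi\|_P\le\pi$. Otherwise, apply Lemma 3 a total of $J$ times with $q=\lfloor m/J\rfloor$. The order falls from $k_0$ to $0$, so
$$e(0,m)\le C/m+CJ^2\log^3m/m.$$
Together with (9), this proves
$$\mathbb E\big\|\phi-\mathbb E[\phi\mid\mathcal P_m]\big\|_P^2\le\frac{C\log^5m}m.\tag{11}$$

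The derivation of (11) used the bound on leaf values only through $\mathbb E_t\|g\|_P^2\le1$. With true covers, the leaf reached in $g$ has the same law as the leaf reached in $f_\ell$. Centering each tree and rescaling therefore gives the variance form stated in Section 4.2.

#### A.2.4 Dependent features

Let the features be conditionally independent given $Z$, with the draws independent of $(X,Z)$. Let $\mathcal F_s$ record the first $s$ draws and the box of $\mathcal P_s$ that contains $X$.

The draws do not depend on $P$, so (11) applies to each conditional distribution given $Z$. Hence, for $s\ge m$,
$$\mathbb E\big\|\phi(X)-\mathbb E[\phi(X)\mid Z,\mathcal F_s]\big\|^2\le\frac{C\log^5m}m.\tag{12}$$

The numbers $I(Z;\mathcal F_s)$ are nondecreasing and at most $I(Z;X)$, which we may assume finite. Some $s$ with $m\le s<2m$ therefore satisfies
$$I(Z;\mathcal F_{s+1})-I(Z;\mathcal F_s)\le I(Z;X)/m.$$
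Fix this $s$, and let $\omega$ be the next draw. It is an arcsine draw, with pruned tree $g$ and vector $\zeta$. Define
$$r=\mathbb E[\phi(X)\mid Z,\mathcal F_s]-\mathbb E[\phi(X)\mid\mathcal F_s],$$
$$\Delta=\mathbb E[g(X)\mid Z,\mathcal F_s,\omega]-\mathbb E[g(X)\mid\mathcal F_s,\omega].$$

The variable $\zeta\cdot r$ is determined by $(Z,\mathcal F_s,\omega)$ and has mean zero given $(\mathcal F_s,\omega)$. By (3),
$$\mathbb E\|r\|^2=\mathbb E[r\cdot\phi(X)]=\mathbb E[g(X)\,\zeta\cdot r]=\mathbb E[\Delta\,\zeta\cdot r]\le\pi\sqrt{\mathbb E\Delta^2\;\mathbb E\|r\|^2}.$$
Since $|g|\le1$ and $\mathcal F_{s+1}$ determines $g(X)$, Pinsker's inequality gives
$$\mathbb E\Delta^2\le2I(Z;\mathcal F_{s+1}\mid\mathcal F_s,\omega)\le2I(Z;X)/m.$$
Thus $\mathbb E\|r\|^2\le2\pi^2I(Z;X)/m$.

By orthogonality, the error of $\mathbb E[\phi(X)\mid\mathcal F_s]$ equals $\mathbb E\|r\|^2$ plus the left side of (12). The explainer returns $\mathbb E[\phi(X)\mid\mathcal F_{2m}]$, whose error is no larger. Taking the infimum over $Z$ completes the proof. $\square$

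### A.3 Proof of Theorem 3

In all three constructions, features take values $\pm1$, no feature repeats along a path, and every split divides the cover equally. Identifying $f$ with its multilinear extension, we then have
$$\phi_i(x)=x_i\int_0^1(\partial_if)(tx)\,dt.\tag{13}$$
We write $q$ for the explainer's expected cost.

Let $n=\lfloor D/2\rfloor$ and $\alpha=1/(2\sqrt n)$. On a block $z$ of $n$ features we use the function $\sin(\alpha\sum_jz_j)$, whose multilinear extension is
$$h(z)=\operatorname{Im}\prod_{j=1}^n(\cos\alpha+\mathrm i z_j\sin\alpha).$$
For $0\le\lambda\le1$, the number $\cos\alpha+\mathrm i\lambda\sin\alpha$ has modulus in $[\cos\alpha,1]$. Its argument lies between $\lambda\alpha$ and $\min\{\alpha,2\lambda\alpha\}$. Also $\cos^n\alpha\ge7/8$. For $t,\gamma\in[0,1]$ and $z\in\{\pm1\}^n$, these facts give
$$(\partial_jh)(tz)\ge\tfrac78\sin\alpha\cos1\ge\frac1{5\sqrt n}\qquad\text{if }\Big|\sum_{l\ne j}z_l\Big|\le2\sqrt n,\tag{14}$$
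$$t\gamma/3\le h(t\gamma\mathbf 1/\sqrt n)\le t\gamma.\tag{15}$$

**Part (a).** Choose $K=2^d$ with $1/(3200\varepsilon)<K\le1/(1600\varepsilon)$. The tree first reads $d$ groups of $d$ features. The products within the groups form an address $a\in\{\pm1\}^d$. It then reads a block $z_a$ reserved for that address and outputs $h(z_a)$. Its depth is $d^2+n\le D$.

In $f(tx)$, the coefficient of $h(tz_a)$ is a product of $d$ factors $(1\pm t^d)/2$. It is nonnegative, and for $t\le1/2$ it is at least $(1-d2^{-d})/K\ge1/(2K)$.

By Chebyshev's inequality, each feature $(a,j)$ meets the condition in (14) with probability at least $3/4$. When it does, (13) gives $|\phi_{a,j}|\ge1/(20K\sqrt n)$.

Flipping an unread feature leaves the explainer's output unchanged and negates that feature's SHAP value. The error is therefore at least the expected sum of the squared SHAP values of the unread features. Hence
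$$\varepsilon\ge\frac{3Kn/4-q}{400K^2n},$$
which gives $q\ge Kn/2\ge cD/\varepsilon$.

For an explainer tree with redundant splits removed, $q$ equals the entropy in bits of the leaf reached. The tree thus has at least $2^q$ leaves.

**Part (b).** Let $d$ be the largest odd integer not exceeding $H_0/2$, and let $\gamma=1536\sqrt\varepsilon$. The hypotheses ensure $\gamma\le1$, $d\ge32$ and $d2^{-d/4}\le\gamma^2$. The tree reads $y\in\{\pm1\}^d$, then a block $z_y$ reserved for $y$, and outputs $h(z_y)$.

*The distribution.* Draw $y$ and a hidden vector $w$ independently and uniformly from $\{\pm1\}^d$. Let $s_a=\operatorname{sign}(a\cdot w)$ and $\mathcal A=\{a:a\cdot y\le d/2\}$. Given $(y,w)$, all block features are independent. Those of $z_a$ have mean $\gamma s_a/\sqrt n$ if $a\in\mathcal A$, and mean zero otherwise.

Since $y\notin\mathcal A$, every split has true conditional probability $1/2$. Taking $Z=(y,w)$ shows that $H\le2d\ln2\le H_0$.

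Give the explainer $y$ and the blocks outside $\mathcal A$ for free. Write $\rho_a(u)=\prod_l(1+a_lu_l)/2$. By (13), its estimates for the features $y_i$ yield an estimate $\hat\chi$, with error at most $\varepsilon$, of
$$\chi=\int_0^1\sum_{a\in\mathcal A}(\nabla\rho_a)(ty)\,h(tz_a)\,dt.$$
We show that $\chi$ is small but correlated with $w$, and that few reads reveal little about $w$.

*The size of $\chi$.* Its conditional mean is
$$\bar\chi=\mathbb E[\chi\mid y,w]=\int_0^1\beta(t)\sum_{a\in\mathcal A}\rho_a(ty)\,s_a\,\frac{a-ty}{1-t^2}\,dt,\tag{16}$$
where $t\gamma/3\le\beta(t)\le t\gamma$ by (15). Under the weights $\rho_a(ty)$, the coordinates of $a-ty$ are independent and centered, with variance $1-t^2$. Bessel's inequality gives
$$\|\bar\chi\|\le\gamma\int_0^1\frac{t\,dt}{\sqrt{1-t^2}}=\gamma.$$

Given $(y,w)$, the coordinate $\chi_i$ is a sum of independent terms, one for each $a\in\mathcal A$. Each is bounded in absolute value by $c_a=\int_0^1|(\partial_i\rho_a)(ty)|\,dt$, and $\sum_ac_a\le1$. Moreover $c_a\le2^{-d/4}$, since $a$ differs from $y$ in at least $d/4$ places. The conditional variance of $\chi_i$ is thus at most $2^{-d/4}$, and
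$$\mathbb E\|\chi\|^2\le2\gamma^2.\tag{17}$$

*The correlation with $w$.* Put $W=w/\sqrt d$. By symmetry, $\mathbb E[s_aW]=\kappa a/d$, where $\kappa=\mathbb E|\sum_iw_i|/\sqrt d\ge1/2$ by Khintchine's inequality. For every $a$,
$$\frac{a\cdot(a-ty)}{d(1-t^2)}\ge\frac1{1+t}\ge\frac12.$$
For $t\le1/4$, Chebyshev's inequality gives $\sum_{a\in\mathcal A}\rho_a(ty)\ge1-16/d\ge1/2$. Substituting in (16),
$$\mathbb E[\chi\cdot W]\ge\frac18\int_0^{1/4}\frac{t\gamma}3\,dt=\frac\gamma{768}=2\sqrt\varepsilon.\tag{18}$$

*The information obtained.* Let $\mathcal G$ record everything the explainer sees, including its random bits. Compare the law of $\mathcal G$ given $w$ with its law when all features are unbiased. Each newly read feature adds at most $\gamma^2/n$ to the relative entropy, so
$$I(w;\mathcal G)\le q\gamma^2/n.\tag{19}$$
Pinsker's inequality and the independence of the $w_i$ give
$$\mathbb E\|\mathbb E[W\mid\mathcal G]\|^2\le\frac2d\sum_iI(w_i;\mathcal G)\le\frac{2q\gamma^2}{nd}.$$

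The vector $W'=W-\mathbb E[W\mid\mathcal G]$ satisfies $\mathbb E[\hat\chi\cdot W']=0$ and $\mathbb E\|W'\|^2\le1$. By (17) and (18),
$$\sqrt\varepsilon\ge\mathbb E[(\chi-\hat\chi)\cdot W']=\mathbb E[\chi\cdot W']\ge2\sqrt\varepsilon-2\gamma^2\sqrt{q/(nd)}.\tag{20}$$
Hence $q\ge nd\varepsilon/(4\gamma^4)\ge cDH_0/\varepsilon$.

**Part (c).** Let $d$ be the largest odd integer not exceeding $D/2$, and keep $\gamma$, $w$ and $s_a$ as above. We now hide $w$ in the model.

Take $T=\lceil1/\varepsilon\rceil$ equally weighted complete trees. Each reads $y\in\{\pm1\}^d$ and then $z_1,\dots,z_n$, and tree $\ell$ outputs $\sigma_{\ell,y}z_n$. Given $w$, the signs $\sigma_{\ell,a}$ are independent with means $\gamma s_a$. The sample $(y,z)$ is uniform and independent of the model.

By (13), the SHAP value of $y_i$ is $y_iz_n\chi_i$, where
$$\chi=\frac1T\sum_{\ell=1}^T\int_0^1t\sum_a(\nabla\rho_a)(ty)\,\sigma_{\ell,a}\,dt.$$
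Equation (16) holds with $\beta(t)=t\gamma$ and with the sum over all addresses. The bound $\|\bar\chi\|\le\gamma$ and Equation (18) follow as before.

Given $(y,w)$, the $T$ summands are independent, and each has norm at most $1$ by Bessel's inequality. Thus $\mathbb E\|\chi-\bar\chi\|^2\le1/T\le\gamma^2$, and (17) holds.

To see $\sigma_{\ell,a}$, the explainer must visit at least $n$ nodes in the subtree below address $a$ of tree $\ell$. These subtrees are disjoint, and each newly seen sign adds at most $\gamma^2$ to the relative entropy. So (19) holds as well.

Equation (20) now gives $q\ge cD^2/\varepsilon$ on average over the random ensemble, and therefore for at least one ensemble. $\square$
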